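\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Leading eigenvalues of a changing sparse matrix to fixed accuracy in sublinear amortized time, and the matrix-vector cost of rank-one updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of maintaining a fixed number of leading eigenvalues of a changing symmetric matrix, whose norm stays at most one, to a fixed additive accuracy $\varepsilon$. We give a randomized algorithm that handles $T$ rank-one updates using $T^{1-(4-o(1))/\log_2(1/\varepsilon)}$ products with the original matrix, up to logarithmic factors, where $o(1)$ refers to $\varepsilon\to0$. The updates may have either sign and may depend on earlier outputs. No spectral gap or decay is assumed. For an $n\times n$ matrix with at most $z\ge n$ nonzero entries of arbitrary signs, the algorithm handles a change of an entry in amortized time $z^{1-(2-o(1))/\log_2(1/\varepsilon)}$ in exact arithmetic, which is polynomially less than one multiplication by the matrix. Finally, we prove that any algorithm that accesses the original matrix only through products needs $T^{1-(11.1+o(1))/\log_2(1/\varepsilon)}$ of them, even for positive updates. Thus, the optimal exponent for the number of products is $1-\Theta(1/\log(1/\varepsilon))$.
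\end{abstract}

\section{Introduction}

The matrices behind PCA and spectral embeddings change whenever a sample is added, removed or corrected. Such a change typically has low rank. The leading eigenvalues can be recomputed after each change by a Krylov method, and the purpose of an updating scheme is to be cheaper than that.

When the entire eigendecomposition is known, a rank-one update is solved by the secular equation \cite{BNS78,AGG88}. Mitz, Sharon and Shkolnisky \cite{MSS19} treat the case where only the leading eigenpairs are known. They replace the unknown part of the equation by a short expansion, whose coefficients require at most one product with the matrix. Their error bounds depend on the spread of the unknown eigenvalues, and apply to a single update. This leaves a basic question. If the updates keep coming, and nothing is assumed about the rest of the spectrum, how often must one go back to the matrix?

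Several lines of work bear on this question. Adil and Saranurak \cite{AS25} maintain an approximate top eigenpair of a positive semidefinite matrix in polylogarithmic amortized time per nonzero of the update, provided that all updates are negative and are fixed in advance. For arbitrary changes of entries, algebraic methods maintain the dominant eigenvalue to fixed accuracy in time that is superlinear in $n$ (the bound stated in \cite{BNS19} is $O(n^{1.407})$). For very sparse matrices, this is slower than recomputing. Krylov methods for updating matrix functions \cite{BKS18} make new products at every update. The amortized number of products has been studied for the trace \cite{DM21,WZZ22}, while the lower bounds of \cite{SAR18,BHSW20,BN23} for eigenvalue problems concern a single matrix.

In this paper, we show that for matrices of norm at most one and any fixed additive accuracy $\varepsilon$, it suffices to make $T^{1-\delta}$ products in the course of $T$ updates, up to logarithmic factors, where $\delta=(4-o(1))/\log_2(1/\varepsilon)$. The updates may have either sign and may be chosen adaptively. As in \cite{MSS19}, we combine a partial spectrum with moments of the unknown part. The difference is that we estimate the moments from sketches of earlier matrices, so that the vector of the current update is rarely multiplied by anything large.

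We apply this scheme to sparse matrices whose entries change. To our knowledge, the resulting algorithm is the first whose amortized time at fixed accuracy is polynomially smaller than the number of nonzeros for every sparsity pattern and sign pattern.

We then prove that $\delta$ cannot be improved by a factor of three as $\varepsilon\to0$. The lower bound is unconditional and holds for positive updates, so the polylogarithmic cost of \cite{AS25} has no counterpart for positive updates among methods based on products. It concerns dense update vectors, and is not a lower bound on the running time for sparse matrices.

We use several known ideas. Rebuilding at different time scales goes back to \cite{BS80}, and the corresponding accounting in lower bounds to \cite{FS89}. A random shift is used to make an output independent of the error of an estimate in \cite{SZ99}. Our hard instance hides a group element in a random product, as in \cite{Kil88}, and its analysis is related to contracting couplings of walks on the orthogonal group \cite{Oli09}. The main new ingredients are the estimator of Section~\ref{sec:sketch} and the change of variables of Section~\ref{sec:game}.

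Section~\ref{sec:upper} derives the algorithm, and Section~\ref{sec:sparse} applies it to sparse matrices. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} lists what remains open.

\section{Repeated rank-one updates with few products}\label{sec:upper}

\subsection{Notation and problem formulation}

We denote the spectral, Frobenius and nuclear norms by $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$. A \emph{frame} is a matrix with orthonormal columns. The eigenvalues of a symmetric matrix $M$ are $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$, and $\cN(M,x)$ is the number of them that exceed $x$. Arithmetic is exact.

Let $A_0=A$ be a real symmetric $n\times n$ matrix, available only through \emph{products} $x\mapsto Ax$. At time $t=1,\ldots,T$ we receive $\rho_t\in\R$ and a unit vector $v_t$, which define
\begin{equation}\label{eq:problem}
A_t=A_{t-1}+\rho_tv_tv_t^T,\qquad\text{where we assume }\norm{A_t}\le1\text{ for }0\le t\le T .
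\end{equation}
Before receiving the next update, we must output $\widetilde\lambda_1,\ldots,\widetilde\lambda_m$ with $|\widetilde\lambda_i-\lambda_i(A_t)|\le\varepsilon$. The updates are \emph{adaptive}: they may depend on all earlier outputs, but not on the internal state or the timing of the algorithm. Since the updates are known, multiplying a vector by any past $A_s$ costs one product.

In Sections~\ref{sec:upper} and~\ref{sec:sparse}, implied constants depend on $m$ and $\varepsilon$, and $\tO$ also hides a fixed power of $\log(nT)$. An event holds \emph{with high probability} if it fails with probability at most $(nT)^{-c}$, where $c$ is any prescribed constant.

\begin{theorem}\label{thm:upper}
For every $\varepsilon\in(0,1)$ there is $\delta(\varepsilon)>0$, with
\[
\delta(\varepsilon)=\frac{4-o(1)}{\log_2(1/\varepsilon)}\qquad(\varepsilon\to0),
\]
such that the following holds for every fixed $m$. There is a randomized algorithm for adaptive updates \eqref{eq:problem} which, with high probability, is correct at all times and makes $\tO(T^{1-\delta(\varepsilon)})$ products.
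\end{theorem}

Put $u=\varepsilon/7$. It suffices to produce, for each threshold $\tau\in\{-1,-1+u,-1+2u,\ldots\}\cap[-1,1]$ and each time $t$, an integer $\nu_\tau$ with
\begin{equation}\label{eq:count}
\min\{m,\cN(A_t,\tau+6u)\}\le\nu_\tau\le\cN(A_t,\tau-u).
\end{equation}
Indeed, let $\widetilde\lambda_i$ be the largest $\tau$ with $\nu_\tau\ge i$, or $-1$ if there is none. Then $\lambda_i(A_t)-7u\le\widetilde\lambda_i\le\lambda_i(A_t)+u$. From now on we fix $\tau$ and put $\theta=\tau+4u\le2$.

\subsection{A secular equation for the deflated matrix}

If many eigenvalues lie above the threshold, then a few updates cannot remove them all, and there is nothing to compute. If only a few do, we can afford to deflate them. The first lemma tells these cases apart cheaply.

\begin{lemma}\label{lem:test}
Using $\tO(1)$ products one can compute a number $f$ such that, with high probability,
\[
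\cN(A_s,\tau)/8\le f\le2\,\cN(A_s,\tau-u)+2 .
\]
\end{lemma}
\begin{proof}
Let $\varphi(x)$ be the probability that a binomial variable with $d$ trials and success probability $(1+x)/2$ is at least $d(1+\tau-u/2)/2$. This is a polynomial of degree at most $d$ that maps $[-1,1]$ into $[0,1]$. For a suitable $d=O(\log n)$, Hoeffding's inequality gives $\varphi\ge1/2$ on $[\tau,1]$ and $\varphi\le n^{-1/2}$ on $[-1,\tau-u]$. Hence
\[
\cN(A_s,\tau)/4\le\norm{\varphi(A_s)}_F^2\le\cN(A_s,\tau-u)+1 .
\]
Let $f$ be the mean of $\norm{\varphi(A_s)g}^2$ over $O(\log(nT))$ standard Gaussian vectors $g$. With high probability it is within a factor of two of $\norm{\varphi(A_s)}_F^2$, see \cite{AT11}.
\end{proof}

The next lemma is a standard property of randomized subspace iteration \cite{HMT11}. Its proof is given in Appendix~\ref{app:deflate}.

\begin{lemma}\label{lem:deflate}
Let $k<n$. Using $\tO(k)$ products and one orthonormalization, one can compute a frame $Q\in\R^{n\times k}$ such that, with high probability, $\lambda_i(Q^TA_sQ)\ge\lambda_i(A_s)-2u$ for $i\le k$, and
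\begin{equation}\label{eq:deflated}
M=(I-QQ^T)(A_s+I)(I-QQ^T)-I
\end{equation}
satisfies $\norm{M}\le1$ and $\lambda_1(M)\le\lambda_{k+1}(A_s)+2u$.
\end{lemma}

The range of $A_s-M$ lies in that of $[Q,A_sQ]$. Thus, for $t\ge s$,
\begin{equation}\label{eq:W}
A_t=M+WCW^T,
\end{equation}
where $W$ is a frame spanning the columns of $[Q,A_sQ,v_{s+1},\ldots,v_t]$. Once $A_sQ$ is stored, $W$ and $C$ require no further products.

By the convergence bound for Chebyshev iteration, there is a polynomial $p$ with
\[
\Bigl|p(x)-\frac1{\theta-x}\Bigr|\le\frac u{20}\quad\text{on }[-1,\theta-2u],\qquad \deg p\le q:=\lceil c_0u^{-1/2}\log(1/u)\rceil ,
\]
where $c_0$ is an absolute constant. The following is a perturbed form of the inertia count for the block secular equation \cite{AGG88}.

\begin{lemma}\label{lem:secular}
Assume \eqref{eq:W}, with $\norm{M}\le1$ and $\lambda_1(M)\le\tau+2u$, and let $H=W^Tp(M)W$. Then $H\succeq I/4$. For any $\zeta\in[0,u]$,
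\[
\cN(A_t,\tau+6u)\le\cN(C-H^{-1},\zeta)\le\cN(A_t,\tau+2u).
\]
\end{lemma}
\begin{proof}
Let $Y=(\theta I-M)^{-1/2}W$ and $H_0=Y^TY$. For any symmetric $C'$, the matrix $M+WC'W^T-\theta I$ is congruent to $YC'Y^T-I$. The nonzero eigenvalues of $YC'Y^T$ are those of $H_0^{1/2}C'H_0^{1/2}$. Therefore
\[
\cN(M+WC'W^T,\theta)=\cN(C'-H_0^{-1},0).
\]
We have $H_0\succeq I/3$ and $\norm{H-H_0}\le u/20$, so $H\succeq I/4$ and $\norm{H^{-1}-H_0^{-1}}\le u$. Take $C'=C+H_0^{-1}-H^{-1}-\zeta I$. Then $\norm{C'-C}\le2u$, and Weyl's inequality gives the claim.
\end{proof}

\subsection{Estimating the unknown part from old sketches}\label{sec:sketch}

Lemma~\ref{lem:secular} leaves us with the moments $W^TM^aW$, $a\le q$, which we now estimate without new products. Define
\[
\delta=\frac1{21+\frac12\log_2q},\qquad\beta=\lceil T^\delta\rceil,\qquad\kappa=m\beta^3 .
\]
This $\delta$ has the asymptotics claimed in Theorem~\ref{thm:upper}. We may assume that $T$, and hence $\beta$, exceeds any given constant. To each degree $1\le a\le q$ we assign a period and a sketch size,
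\begin{equation}\label{eq:periods}
K_a=\kappa\bigl\lceil\beta^{18+\frac12\log_2(q/a)}\bigr\rceil,\qquad\ell_a=K_a/\beta .
\end{equation}
Then $K_1\ge\cdots\ge K_q=m\beta^{21}$ and $T\le K_1=O(T)$. At time $t$, we denote by $S_a$ the matrix $A_s$, where $s\le t$ is the latest multiple of $K_a$.

For every interval $\cI\subseteq\{1,\ldots,q\}$ of length $a\ge1$, and at every multiple of $K_a$, we draw a new matrix $\Omega_\cI\in\R^{n\times\ell_a}$ and store $S_a^a\Omega_\cI$. Each row of $\Omega_\cI$ has a single nonzero entry, a random sign in a random column \cite{CCF04}. All these choices are independent. Expanding the square shows that for fixed vectors $x,y$,
\begin{equation}\label{eq:cs}
\E\,\bigl|x^T(\Omega_\cI\Omega_\cI^T-I)y\bigr|^2\le2\norm{x}^2\norm{y}^2/\ell_a .
\end{equation}
Each sketch is built at most $2K_1/K_a$ times, using $a\ell_a$ products. The total is $O(T/\beta)$.

To estimate $M^a$, we write $M=S_a+B$ and expand the power. The term $S_a^a$ is read from its sketch. The other terms involve only lower powers of $S_a$, which we estimate recursively from the larger and older sketches. Formally, let $E_\emptyset(M)=I$, and for an interval $\cI$ of length $a\ge1$ let
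\begin{equation}\label{eq:estimator}
E_\cI(M)=\Omega_\cI(S_a^a\Omega_\cI)^T+\sum_{\emptyset\ne\mathcal P\subseteq\cI}E_{\cI_0}(S_a)\,B\,E_{\cI_1}(S_a)\,B\cdots B\,E_{\cI_{|\mathcal P|}}(S_a),\qquad B=M-S_a .
\end{equation}
Here $\mathcal P$ marks the positions of the factors $B$, and $\cI_0,\ldots,\cI_{|\mathcal P|}$ are the possibly empty intervals into which $\mathcal P$ cuts $\cI$. If $M-A_t$ is known, then \eqref{eq:estimator} requires no products.

The rank of $B$ may greatly exceed the sizes of the sketches next to it, so the individual factors in \eqref{eq:estimator} need not be accurate on its range. Nevertheless, the periods \eqref{eq:periods} make every term accurate.

\begin{proposition}\label{prop:variance}
Fix the updates, a time $t$, and an interval $\cI$ of length $a\ge1$. Let $M$ be a fixed symmetric matrix with $\norm{M}\le1$ and $\rank(M-A_t)\le K_a$. For fixed unit vectors $x,y$,
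\[
\E\,\bigl|x^T(E_\cI(M)-M^a)y\bigr|^2=O(1/\ell_a).
\]
\end{proposition}
\begin{proof}
We use induction on $a\le q$. The error of the first term in \eqref{eq:estimator} is bounded by \eqref{eq:cs}. Consider the term of a set $\mathcal P$, and let
\[
a_i=|\cI_i|<a,\qquad\Xi_i=E_{\cI_i}(S_a)-S_a^{a_i}.
\]
If $a_i=0$ then $\Xi_i=0$. Otherwise the induction hypothesis applies, since $\rank(S_a-A_t)\le K_a\le K_{a_i}$. The matrix $\Xi_i$ depends only on the sketches of subintervals of $\cI_i$, so the $\Xi_i$ are independent.

The error of this term is a sum of $O(1)$ expressions
\begin{equation}\label{eq:term}
x^TF_0\,\Xi_{i_1}F_1\,\Xi_{i_2}\cdots F_{g-1}\,\Xi_{i_g}F_g\,y,\qquad g\ge1,
\end{equation}
with deterministic matrices $F_j$ of norm $O(1)$. Each of $F_1,\ldots,F_{g-1}$ contains a factor $B$, and so has rank at most $2K_a$. For such a matrix $F$ and a fixed vector $w$, summing the induction hypothesis over the right singular vectors of $F$ gives
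\[
\E\norm{F\,\Xi_iw}^2=O(K_a/\ell_{a_i})\norm{w}^2 .
\]
We apply this bound successively from the right, and then apply the induction hypothesis to $\Xi_{i_1}$. It follows that the second moment of \eqref{eq:term} is
\[
O\Bigl(\frac1{K_a}\prod_{j=1}^g\frac{K_a}{\ell_{a_{i_j}}}\Bigr)=O\Bigl(\frac{\beta^{\,e}}{K_a}\Bigr),\qquad e=g+\frac12\sum_{j=1}^g\log_2\frac{a_{i_j}}a .
\]
Since $\sum_ja_{i_j}\le a$, concavity gives $e\le g-\frac g2\log_2g$. The right side equals $1$ for $g=1,2$ and is smaller than $1$ for $g\ge3$. Thus the second moment is $O(\beta/K_a)=O(1/\ell_a)$.
\end{proof}

Suppose that $W$ in \eqref{eq:W} has $O(\beta^3)$ columns. We estimate each entry of $H=W^Tp(M)W$ by replacing $M^a$ with $E_{\{1,\ldots,a\}}(M)$. Its mean square error is $O(1/\ell_q)=O(\beta^{-20})$. We keep $O(\log(nT))$ independent copies of all sketches, take entrywise medians, symmetrize, and call the result $\widetilde H$. If the updates, $M$ and $W$ are independent of the sketches, then with high probability $\norm{\widetilde H-H}_F=O(\beta^3\cdot\beta^{-10})$. When $H\succeq I/4$, this implies
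\begin{equation}\label{eq:xi}
\norm{\widetilde H^{-1}-H^{-1}}\le\xi ,
\end{equation}
where $\xi$ is a suitable constant multiple of $\beta^{-7}$.

\subsection{The complete algorithm}

We divide time into windows of length $\kappa$, starting at time $0$. The work within one window is described in Algorithm~\ref{alg:main}. We assume $n>64m\beta$, since otherwise we may read all of $A$. The random shift $\zeta$ and line~\ref{line:exact} keep the outputs from revealing the sketches.

\begin{algorithm}[ht]
\caption{One window for one threshold $\tau$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The updates, and the sketches of Section~\ref{sec:sketch}, rebuilt on schedule
\ENSURE An integer $\nu_\tau$ satisfying \eqref{eq:count} at each time of the window
\FOR{each time $t$ of the window}
\IF{no deflation was made in this window and $m\beta$ divides $t$}
\STATE Compute $f$ of Lemma~\ref{lem:test} for $A_t$.
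\STATE If $f<8m\beta$, set $s=t$ and deflate $A_s$ by Lemma~\ref{lem:deflate} with $k=64m\beta$.
\ENDIF
\IF{no deflation was made in this window}
\STATE Output $m$. \label{line:many}
\ELSE
\STATE Compute $W$, $C$ and $\widetilde H$. Draw $\zeta$ uniformly from $[0,u]$.
\STATE If one of the $m$ largest eigenvalues of $C-\widetilde H^{-1}$ is within $\xi$ of $\zeta$, compute $H$ using products and set $\widetilde H=H$. \label{line:exact}
\STATE Output $\min\{m,\cN(C-\widetilde H^{-1},\zeta)\}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider first the \emph{ideal} algorithm, which always uses $H$ in place of $\widetilde H$, for all thresholds. Every call to Lemmas~\ref{lem:test} and~\ref{lem:deflate} uses new randomness, so with high probability all of them succeed, even for adaptive updates.

If line~\ref{line:many} is reached, then the latest test gave $f\ge8m\beta$. At that time, at least $4m\beta-1$ eigenvalues exceeded $\tau-u$. Fewer than $m\beta$ updates have occurred since, so by interlacing at least $m$ still do. If instead a deflation was made at time $s$, then $\cN(A_s,\tau)\le8f<k$. Hence $\lambda_1(M)\le\tau+2u$, and Lemma~\ref{lem:secular} applies. In both cases \eqref{eq:count} holds.

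The run of the ideal algorithm, including the updates chosen in response to it, is independent of the sketches. Hence, with high probability, \eqref{eq:xi} holds throughout that run. On this event, the actual algorithm has the same run, by induction on $t$. Indeed, either line~\ref{line:exact} computes $H$, or by Weyl's inequality each of the $m$ largest eigenvalues of $C-\widetilde H^{-1}$ is on the same side of $\zeta$ as its counterpart for $C-H^{-1}$.

It remains to count products. The sketches and the tests use $\tO(T/\beta)$. There is at most one deflation per window, for a total of $\tO(T/\beta^2)$. Line~\ref{line:exact} computes $H$ with conditional probability at most $2m\xi/u=O(\beta^{-7})$ at each time. With high probability this happens $\tO(T/\beta^7)$ times, and each time costs $O(\beta^3)$ products. There are $O(1)$ thresholds, so the total is $\tO(T/\beta)$.
\end{proof}

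For the eigenvectors, the answer depends on the signs of the updates. The following is proved in Appendix~\ref{app:vectors}.

\begin{proposition}\label{prop:vectors}
\begin{enumerate}
\item If all $\rho_t\ge0$, then within the bounds of Theorem~\ref{thm:upper} one can also maintain orthonormal $\widetilde p_1,\ldots,\widetilde p_m$ with $\widetilde p_i^TA_t\widetilde p_i\ge\lambda_i(A_t)-6\varepsilon$.
\item If both signs are allowed and $n\ge2000T$, then $\Omega(T)$ products are needed to output at each time, with probability $2/3$, a unit vector $\widetilde p$ with $\widetilde p^TA_t\widetilde p\ge\lambda_1(A_t)-1/100$.
\end{enumerate}
\end{proposition}

\section{Updating a sparse matrix in sublinear time}\label{sec:sparse}

We now assume that the matrix is stored explicitly, and that a \emph{change} assigns a new value to a diagonal entry or to a symmetric pair of entries. The changes may again be adaptive. No bound on the number of nonzeros in a row is assumed.

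\begin{theorem}\label{thm:sparse}
Fix $m$ and $\varepsilon\in(0,1)$. Suppose that a symmetric $n\times n$ matrix has, at all times, norm at most one and at most $z$ nonzero entries, where $n\le z\le n^2$. Let $N$ be at most polynomial in $z$. With probability at least $1-1/z$, its $m$ leading eigenvalues can be maintained to within $\varepsilon$ through $N$ changes using
\[
\tO\bigl((N+\sqrt z)\,z^{1-\delta'}\bigr)
\]
arithmetic operations, including preprocessing. Here $\delta'=\delta'(\varepsilon)>0$, and $\delta'=(2-o(1))/\log_2(1/\varepsilon)$ as $\varepsilon\to0$.
\end{theorem}
\begin{proof}
A change consists of at most two rank-one updates, with vectors $e_i$ or $(e_i\pm e_j)/\sqrt2$. The intermediate matrix has norm at most $3$, so we divide the matrices and $\varepsilon$ by $3$. Let $\delta=\delta(\varepsilon/3)$. We restart Algorithm~\ref{alg:main}, with new randomness, every
\[
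T=\bigl\lceil z^{1/(2+7\delta)}\bigr\rceil
\]
updates. We show that one run takes $\tO(Tz/\beta)$ operations, which gives the theorem with $\delta'=\delta/(2+7\delta)$.

The matrices $A_s$ and $S_a$ are stored in sparse form. Each product costs $O(z)$, so all products together are within the bound. The rest of the work must avoid operations on vectors of length $n$ at most times.

Fix a threshold. Let $Z$ consist of the update vectors of the current run, which have at most two nonzeros each, and the $O(\beta)$ dense columns of $[Q,A_sQ]$. We represent $W$ as $ZY$, and each difference $B$ in the recursion \eqref{eq:estimator} as $ZC'Z^T$. The coefficients $Y$ and the matrix $C$ of \eqref{eq:W} are obtained from the Gram matrix of $O(\beta^3)$ columns of $Z$, in $O(\beta^9)=O(T)$ operations.

When \eqref{eq:estimator} is fully expanded it has $O(1)$ terms, and in each of them any two sketches are separated by a difference $B$. Thus, the estimate of an entry of $H$ involves only the coefficient matrices and
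\begin{equation}\label{eq:small}
Z^TZ,\qquad\Omega_\cI^TZ,\qquad\Omega_\cI^TS_a^aZ .
\end{equation}
All of these have dimensions $O(T)$. Multiplying from right to left, one estimate costs $O(T^2)$ operations, and so $\widetilde H$ costs $\tO(\beta^6T^2)=\tO(z/\beta)$.

The entries of \eqref{eq:small} that involve a sparse column of $Z$ are read from stored arrays, in $O(T^2)$ operations per update. For a dense column $y$, we compute $S_a^ay$ by $a$ multiplications, and apply $\Omega_\cI^T$ to $y$ and $S_a^ay$ in $O(n)$ operations. This is done once per window, since the periods $K_a$ are multiples of $\kappa$. Together with the orthonormalization and the Gram matrix of the dense columns, this costs $\tO(z\beta^2)$ per window, which is $\tO(z/\beta)$ per update.

Finally, an exact computation of $H$ in line~\ref{line:exact} costs $O(z\beta^6)$ and occurs $\tO(T/\beta^7)$ times. A union bound over the runs completes the proof.
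\end{proof}

\section{A lower bound on the number of products}\label{sec:lower}

We return to the model of Section~\ref{sec:upper}. The algorithm may choose its products adaptively, and may use unlimited time and memory. Products made before the first update are counted. Notation introduced in this section is local to it.

\begin{theorem}\label{thm:lower}
Let $L\ge3$, $q=\binom{3L+1}{L}$ and $\varepsilon\le1/(20q^2)$. There is $c_L>0$ such that the following holds for all large $T$ and $n=2T$. Any randomized algorithm that at each time outputs $\lambda_1(A_t)$ to within $\varepsilon$, with probability at least $2/3$, makes at least $c_LT^{1-2/L}$ products in the worst case. This holds even if $A\succeq0$, all $\rho_t\ge0$, and the updates are fixed in advance.
\end{theorem}

\begin{corollary}
Fix $m$, and let $\gamma(\varepsilon)$ be the supremum of all $\delta$ for which problem \eqref{eq:problem} can be solved with $\tO(T^{1-\delta})$ products. As $\varepsilon\to0$,
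\[
\frac{4-o(1)}{\log_2(1/\varepsilon)}\le\gamma(\varepsilon)\le\frac{4\log_2(27/4)+o(1)}{\log_2(1/\varepsilon)},\qquad4\log_2(27/4)<11.1 .
\]
\end{corollary}
\begin{proof}
The left inequality is Theorem~\ref{thm:upper}. The binomial theorem gives $2^{2L+1}q\le3^{3L+1}$, and so $20q^2\le45(27/4)^{2L}$. Apply Theorem~\ref{thm:lower} with the largest $L$ for which the last expression is at most $1/\varepsilon$.
\end{proof}

The proof of Theorem~\ref{thm:lower} has three steps. We first build updates that repeatedly make the top eigenvalue reveal a hidden sign. We then show that this sign cannot be guessed unless many products were made on at least one time scale. Finally, we average over time. Throughout, $L$ is fixed, $r=2L+2$, and asymptotic notation refers to an integer $b\to\infty$.

\subsection{The construction}

We first define ordered lists of labelled \emph{slots}. Level $L$ has one slot, with label $r$. A slot of level $j+1$ with label $a$ is split into a \emph{group} of $a$ consecutive slots of level $j$, with labels $a,a-1,\ldots,1$. The slots of level $0$ correspond to nonincreasing sequences of length $L$ in $\{1,\ldots,r\}$, so their number is $\binom{r+L-1}{L}=q$.

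Next, take a complete $b$-ary tree of depth $L$, and let $k_j=b^{L-j}$. Every node of depth $j$ carries an orthogonal $k_j\times k_j$ matrix in each slot of level $j$. All these matrices are independent and Haar distributed. In particular, a leaf carries a sign $\sigma$.

Consider an inner node and one of its groups, with matrices $X_1,\ldots,X_a$. Let $D_1,\ldots,D_b$ be the matrices that its children carry in the slot from which this group was split. Draw independent Haar matrices $C_1,\ldots,C_a$ and a standard Gaussian matrix $N$, all of the size of $X_1$. Set
\begin{equation}\label{eq:V}
V=X_aC_a\cdots X_1C_1\,\diag(D_1,\ldots,D_b)^T+\eta N,\qquad\eta=b^{-(L+1)/2},
\end{equation}
and let $Y$ be the orthogonal polar factor of $V$. Let $\mathcal E$ be the event that $\norm{N}\le3b^{L/2}$ for all nodes and groups. Each of these bounds fails with probability at most $e^{-k_0/2}$, so $\Pr(\mathcal E)=1-o(1)$. On $\mathcal E$,
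\begin{equation}\label{eq:align}
\norm{X_aC_a\cdots X_1C_1-Y\diag(D_1,\ldots,D_b)}\le2\eta\norm{N}\le6b^{-1/2}.
\end{equation}

We work in dimension $2qk_0$. To each matrix carried by the tree we assign an entry frame $P$ and an exit frame $O$. At the root, $P_1,O_1,\ldots,P_q,O_q$ are the frames of consecutive coordinate blocks of size $k_0$. If $X_1,\ldots,X_a$ have frames $P_p,O_p$, then $D_i$ has the frames
\[
P_1C_1E_i\qquad\text{and}\qquad O_aYE_i,
\]
where $E_i$ is the $i$-th of the $b$ equal column blocks of the identity. The initial matrix is defined by the matrices of the root,
\begin{equation}\label{eq:A}
A=\frac14\sum_{p=1}^q(P_pX_p^T+O_p)(P_pX_p^T+O_p)^T .
\end{equation}
The updates follow a depth-first traversal of the tree. On entering an inner node we add, for each of its groups, the \emph{links}
\[
\tfrac14(O_p+P_{p+1}C_{p+1})(O_p+P_{p+1}C_{p+1})^T,\qquad1\le p<a,
\]
one column at a time. On entering a leaf with frames $P,O$, we add the link $\frac14(O+sP)(O+sP)^T$, where the sign $s$ will be specified later.

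\begin{lemma}\label{lem:cycle}
There are $qk_0$ updates, and $0\preceq A_t\preceq I$ for all $t$. On $\mathcal E$, the following hold immediately after the update of a leaf.
\begin{enumerate}
\item If $s=-\sigma$ at this leaf and at all earlier leaves, then $\lambda_1(A_t)\le1-1/(4q^2)+o(1)$.
\item If $s=\sigma$ at this leaf, then $\lambda_1(A_t)\ge1-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction on $j$, the entry frames of all nodes of depth $j$ in a given slot together form an orthonormal basis of a coordinate block, and so do the exit frames. Each gap between consecutive slots of level $0$ separates two members of a group at exactly one level. The gap between the last and first slots is closed by the leaves. Thus, each of the $q$ gaps receives $k_0$ updates, and the quadratic form of the final matrix is
\begin{equation}\label{eq:cycle}
\frac14\sum_{e=1}^{2q}\norm{U_ex_e+x_{e+1}}^2,\qquad x_{2q+1}=x_1,
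\end{equation}
where $x_e$ are the coordinate blocks of the vector and $U_e$ are orthogonal. The maps $U_e$ send $P_py$ to $O_pX_py$ for the terms of \eqref{eq:A}, $O_py$ to $P_{p+1}C_{p+1}y$ for the inner links, and $O$ to $sP$ for the leaves. The form \eqref{eq:cycle} is at most $\norm{x}^2$, and all updates are positive, so $0\preceq A_t\preceq I$.

Suppose first that the left side of \eqref{eq:align} vanishes everywhere. By induction on the depth, for each matrix $X$ of a node, the successive maps $U_e$ carry $Py$ to $OXy$, using only \eqref{eq:A} and links of ancestors of that node. Hence, the entry vectors of the leaves are an orthonormal eigenbasis of $U_{2q}\cdots U_1$, with eigenvalues $s\sigma$. It follows that \eqref{eq:cycle} is a direct sum of scalar forms of the same shape, one for each leaf, on a cycle of length $2q$ whose signs have product $s\sigma$.

For $s\sigma=-1$, the top eigenvalue of such a form is
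\[
\tfrac14\Bigl(2+2\cos\frac\pi{2q}\Bigr)=1-\sin^2\frac\pi{4q}\le1-\frac1{4q^2}.
\]
Completing the traversal with $s=-\sigma$ and using monotonicity gives the first claim. For $s\sigma=1$, carry the entry vector of the leaf around the cycle, and let $x$ consist of the $2q$ resulting unit vectors. All links that this vector uses are already present, so $x^TA_tx\ge2q=\norm{x}^2$. This gives the second claim.

In general, proceed from the leaves to the root, and replace the last matrix $X_a$ of each group by the orthogonal matrix that makes the left side of \eqref{eq:align} vanish. Each level adds at most $6b^{-1/2}$ to the size of the changes. This moves $A$ by $o(1)$ in norm and leaves the updates unchanged.
\end{proof}

\subsection{The sign of a leaf is hard to guess}\label{sec:game}

Fix a leaf, and let $\mathbf X_j$ be the tuple of matrices carried by the node of depth $j$ on the path to it. Thus $\mathbf X_L=\sigma$. For $j<L$, \emph{announcement $j$} consists of all the matrices $C_p$ and $V$ of this node, and of the matrices carried by its children that are off the path.

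A player acts in phases $0,\ldots,L$, and receives announcement $j$ between phases $j$ and $j+1$. In phase $j$ it makes at most $n_j$ adaptive \emph{queries}. A query returns $Xy$ or $X^Ty$, for a chosen vector $y$ and a chosen matrix $X$ of $\mathbf X_0$. At the end, the player guesses $\sigma$.

\begin{proposition}\label{prop:game}
If $2^{rj}n_j\le k_j/b$ for $0\le j\le L$, then the guess is correct with probability at most $1/2+o(1)$, uniformly over players and leaves.
\end{proposition}

We will reverse $\sigma$ by a transformation that keeps every answer unchanged and barely moves the means in \eqref{eq:V}. The following lemma does this for one group. It passes a change in a matrix of a child to the matrices of its parent, while keeping their values on given frames.

\begin{lemma}\label{lem:swap}
Let $a\le r$ and $b\ge2r+1$, and let $k$ be a multiple of $b$. For $1\le p\le a$, let $\widetilde X_p,C_p$ be orthogonal $k\times k$ matrices, and let $G_p$ be a frame with at most $k/b$ columns. For an orthogonal $D$ of order $k/b$, let $\Delta_0(D)$ be the identity with one fixed diagonal block replaced by $D$. There are orthogonal matrices $X_p(D)=\widetilde X_pR_p(D)$, and subspaces $\Sigma_{p-1}$ of dimension at most $2rk/b$, with the following properties.
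\begin{enumerate}
\item $R_p(D)G_p=G_p$, and $R_p(D)$ or its transpose can be applied using at most $2^r$ queries to $D$.
\item $\Sigma_{p-1}$ depends only on $(\widetilde X_i,C_i,G_i)_{i<p}$. The matrix $R_p(D)$ depends only on these and on $C_p,G_p,D$.
\item Let $\mu(D)=X_a(D)C_a\cdots X_1(D)C_1\Delta_0(D)^T$. If for every $p$ the restriction of $G_p^TC_p$ to $\Sigma_{p-1}$ has norm at most $\alpha/3$, then for all $D,D'$,
\[
\norm{X_p(D)-X_p(D')}_*\le\alpha^{p-1}\norm{D-D'}_*,\qquad\norm{\mu(D)-\mu(D')}_*\le\alpha^a\norm{D-D'}_* .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Sigma_0$ be the coordinate subspace of the fixed block. We construct orthogonal matrices $\Delta_p=\Delta_p(D)$ that act as the identity on $\Sigma_p^\perp$, where $\dim\Sigma_p\le(2p+1)k/b$.

At step $p$, choose by a fixed measurable rule a frame $F$ of the size of $G_p$, orthogonal to $C_p\Sigma_{p-1}+\range G_p$. This is possible since $(2p+1)k/b\le k$. Put
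\[
J=I-(G_p-F)(G_p-F)^T,\qquad\Gamma=C_p\Delta_{p-1}C_p^T .
\]
The reflection $J$ exchanges $G_p$ and $F$ and does not depend on $D$. Moreover, $\Gamma F=F$. Define
\[
R_p=J\Gamma J,\qquad\Delta_p=\widetilde X_p\,\Gamma J\Gamma^TJ\,\widetilde X_p^T,\qquad\Sigma_p=\widetilde X_p\bigl(C_p\Sigma_{p-1}+\range G_p+\range F\bigr).
\]
Then $\Delta_p$ is the identity on $\Sigma_p^\perp$, and $R_pG_p=J\Gamma F=JF=G_p$. The number of occurrences of $D$ and $D^T$ in $\Delta_p$ doubles at each step. This proves the first two properties.

By the definitions, $\Delta_pX_p(D)C_p=\widetilde X_p\Gamma C_p=\widetilde X_pC_p\Delta_{p-1}$. Iterating this identity gives
\begin{equation}\label{eq:mu}
\mu(D)=\Delta_a(D)^T\,\widetilde X_aC_a\cdots\widetilde X_1C_1 .
\end{equation}
Let primes refer to $D'$. We have $\norm{G_p-F}\le\sqrt2$, and $\Gamma-\Gamma'$ vanishes on $(C_p\Sigma_{p-1})^\perp$, which contains $\range F$. Therefore
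\[
\norm{\Delta_p-\Delta_p'}_*=\norm{\Gamma J\Gamma^T-\Gamma'J\Gamma'^T}_*\le2\sqrt2\,\norm{(\Gamma-\Gamma')G_p}_*\le\alpha\norm{\Delta_{p-1}-\Delta_{p-1}'}_* .
\]
The third property follows from \eqref{eq:mu} and from $\norm{X_p(D)-X_p(D')}_*=\norm{\Delta_{p-1}-\Delta'_{p-1}}_*$.
\end{proof}

The later matrices of a group move less, and so need shorter groups to absorb their own movement. This is the reason for the decreasing labels, which keep $q$ exponential in $L$.

\begin{proof}[Proof of Proposition~\ref{prop:game}]
We may assume that the player is deterministic. Write $\mathbf x=(\mathbf X_0,\ldots,\mathbf X_L)$. With respect to Haar measure on all the orthogonal matrices and Lebesgue measure on the matrices $V$, the joint density of $\mathbf x$ and the announcements is proportional to
\begin{equation}\label{eq:density}
h(\mathbf x)=\exp\Bigl(-\frac1{2\eta^2}\sum_g\norm{V_g-\mu_g(\mathbf x)}_F^2\Bigr).
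\end{equation}
The sum is over the $O(1)$ groups on the path, and $\mu_g$ is the first term in \eqref{eq:V}.

\medskip\noindent\emph{A change of variables.}
Fix all announcements, and give $\mathbf x$ the product Haar measure. For $j=0,\ldots,L-1$ in turn, we replace $\mathbf X_j$ by a new variable $\widetilde{\mathbf X}_j$. We maintain the following statement, which is trivial for $j=0$:
\begin{quote}
There is a simulator that knows $\widetilde{\mathbf X}_0,\ldots,\widetilde{\mathbf X}_{j-1}$, receives the announcements on the player's schedule, and reproduces all the player's answers by querying only $\mathbf X_j$. It makes no queries before phase $j$, and at most $2^{rj}n_i$ queries in phase $i\ge j$.
\end{quote}
Run this simulator to the end of phase $j$, answering its queries by a tuple $\widetilde{\mathbf X}_j$. For each matrix $\widetilde X_p$ of the tuple, let $G_p$ be a frame spanning the vectors $y$ of the queries $\widetilde X_py$ and the answers to the queries $\widetilde X_p^Ty$. It has at most $k_j/b$ columns. In each group, set $X_p=X_p(D)$ as in Lemma~\ref{lem:swap}, where $D$ is the corresponding matrix of $\mathbf X_{j+1}$ and the fixed block is that of the child on the path. This defines a map $\widetilde{\mathbf X}_j\mapsto\mathbf X_j$ for each value of the other variables.

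Since $X_pG_p=\widetilde X_pG_p$, the two tuples give the same answers in phase $j$, and hence the same frames $G_p$. The map is therefore a bijection: given $\mathbf X_j$, we find the frames, and then recover $\widetilde X_p=X_pR_p(D)^T$ for $p=1,2,\ldots$ in turn.

The map also preserves Haar measure. By induction on the number of queries, conditionally on the answers of phase $j$ the matrices $\widetilde X_p$ are independent, and each is uniform among the orthogonal matrices with the prescribed value on $G_p$. This distribution is invariant under right multiplication by $R_p(D)$, which depends only on the earlier matrices of the group. Hence the $X_p$ have the same conditional joint distribution as the $\widetilde X_p$.

A simulator that also knows $\widetilde{\mathbf X}_j$ needs no queries in phase $j$. After announcement $j$, it can answer a query to $\mathbf X_j$ using at most $2^r$ queries to $\mathbf X_{j+1}$. This proves the statement for $j+1$.

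For $j=L$, the simulator makes at most $2^{rL}n_L<1$ queries, that is, none. Thus, in the coordinates $(\widetilde{\mathbf X}_0,\ldots,\widetilde{\mathbf X}_{L-1},\sigma)$, the guess does not depend on $\sigma$. Let $\Phi$ be the map that reverses $\sigma$ in these coordinates. It preserves Haar measure, and it turns a correct guess into a wrong one.

\medskip\noindent\emph{The size of the change.}
We now return to the true distribution, and put $\alpha=b^{-1/2}\log b$. At level $j$, the frames $G_p$ are functions of $\mathbf X_0,\ldots,\mathbf X_j$ and of the announcements before $j$. The subspace $\Sigma_{p-1}$ depends in addition only on $\mathbf X_{j+1}$ and on $C_1,\ldots,C_{p-1}$ of its group. Hence $C_p$ is independent of $(G_p,\Sigma_{p-1})$.

A $d_1\times d_2$ block of a Haar matrix of order $k$ has expected norm $O(\sqrt{(d_1+d_2)/k})$. (Write a Gaussian matrix in polar form $CS$. The factors are independent and $\E S$ is a multiple of $I$ of order $\sqrt k$, so Jensen's inequality reduces the claim to its Gaussian version.) By Markov's inequality, with probability $1-o(1)$ the hypothesis of Lemma~\ref{lem:swap}(3) holds in all groups on the path. Let $\mathcal G$ be the event that it does, and that $\norm{N_g}\le3b^{L/2}$ in these groups.

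The map $\Phi$ keeps all $\widetilde X_p$, $C_p$ and $G_p$. We claim that on $\mathcal G$ it moves a matrix with label $a$ by at most $2\alpha^{r-a}$ in nuclear norm. This is true for $\sigma$, whose label is $r$. If it is true for $D$ with label $a$, then Lemma~\ref{lem:swap} shows that $X_p$ moves by at most $2\alpha^{r-a+p-1}$, and its label is $a+1-p$. The claim follows. The same lemma now gives, for every group on the path,
\[
\norm{\Xi_g}_*\le2\alpha^r,\qquad\Xi_g=\mu_g(\mathbf x)-\mu_g(\Phi\mathbf x).
\]
Since $r=2L+2$, we obtain from \eqref{eq:density} that on $\mathcal G$,
\[
\log\frac{h(\mathbf x)}{h(\Phi\mathbf x)}\le\sum_g\Bigl(\frac{\norm{N_g}\,\norm{\Xi_g}_*}\eta+\frac{\norm{\Xi_g}_*^2}{2\eta^2}\Bigr)=O\bigl(b^{-1/2}(\log b)^r\bigr)=o(1).
\]
Integrate $h(\mathbf x)\le(1+o(1))h(\Phi\mathbf x)$ over the points of $\mathcal G$ at which the guess is correct, and change variables by $\Phi$. This gives $\Pr(\text{correct and }\mathcal G)\le(1+o(1))\Pr(\text{wrong})$, which proves the proposition.
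\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $b=\lfloor(T/q)^{1/L}\rfloor$, and pad the construction with zero coordinates and zero updates. Suppose that an algorithm as in the theorem never makes more than
\[
\Lambda=\frac{b^{L-2}}{20qL\,2^{rL}}
\]
products. As $\Lambda$ is of order $T^{1-2/L}$, it suffices to reach a contradiction.

Call the sequence with $s=-\sigma$ at every leaf the \emph{reference} sequence. The \emph{epoch} of a node starts when the traversal enters it and ends when the next node outside its subtree is entered. Choose a target leaf uniformly at random. The epochs of the $b^j$ nodes of depth $j$ are disjoint. By Markov's inequality, with probability at least $9/10$ the following holds on the reference sequence: for every $j<L$, at most $10L\Lambda/b^j$ products are made in the epoch of the target's ancestor of depth $j$.

We turn the algorithm into a player for the target, with
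\[
n_0=2q\Lambda,\qquad n_{j+1}=20qL\Lambda/b^j\quad(0\le j<L).
\]
These numbers satisfy the hypothesis of Proposition~\ref{prop:game}. By \eqref{eq:A}, a product with $A$ takes $2q$ queries. The player takes announcement $j$ when the traversal enters the ancestor of depth $j$, so phase $j+1$ lies within the epoch of that ancestor. The announcements determine the links and frames along the path. They also contain the matrices at the roots of the subtrees off the path, so the player can sample these subtrees by itself, with the correct distribution.

At all earlier leaves the player uses $s=-\sigma$. At the target it uses an independent uniform sign $s$. It guesses $\sigma=-s$ if the next output of the algorithm is below $1-1/(8q^2)$, and $\sigma=s$ otherwise. If it is about to exceed some $n_j$, it stops and guesses $\sigma=s$.

The event $s=\sigma$ has probability $1/2$ and is independent of the tree and of the target. Recall that $\varepsilon\le1/(20q^2)$. If $s=\sigma$, then by Lemma~\ref{lem:cycle} the guess is correct with probability at least $2/3-o(1)$. If $s=-\sigma$, then the input is a prefix of the reference sequence, and the guess is correct with probability at least $2/3-1/10-o(1)$. For large $b$ the player thus succeeds with probability above $0.6$, contrary to Proposition~\ref{prop:game}. \qed

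\section{Conclusions}\label{sec:concl}

For symmetric matrices of norm at most one and fixed additive accuracy, a fixed number of leading eigenvalues can be maintained with a polynomially small number of products per rank-one update. For sparse matrices this yields a sublinear amortized time per change of an entry. The saving in the exponent of the number of products is of order $1/\log(1/\varepsilon)$, and this order is optimal.

We have not determined the leading constant of the saving, which our bounds place between $4$ and $11.1$. We also do not know whether the running time for sparse matrices can have an exponent below one that is independent of $\varepsilon$. The constants in our algorithm grow rapidly as $\varepsilon$ decreases, so the results are asymptotic and we make no claim about practical performance.

\appendix
\section{Complementary proofs}

\subsection{Proof of Lemma~\ref{lem:deflate}}\label{app:deflate}

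Write $\lambda_i=\lambda_i(A_s)$. Let $Q$ span the columns of $(A_s+2I)^dG$, where $G$ is an $n\times k$ Gaussian matrix. In an eigenbasis, split $A_s+2I=\diag(S_1,S_2)$ and the rows of $G$ into $G_1,G_2$, according to the first $k$ coordinates. With high probability, $\norm{G_2G_1^{-1}}$ is at most polynomial in $nT$. For every $y\in\R^k$,
\[
x=\bigl(y,\;S_2^dG_2G_1^{-1}S_1^{-d}y\bigr)\in\range Q .
\]
Suppose that $y$ is supported on eigenvalues of $A_s$ that are at least $\lambda$. Then the part of $x$ on eigenvalues at most $\lambda-u$ has norm at most $(1-u/3)^d\norm{G_2G_1^{-1}}\norm{y}$. For a suitable $d=O(\log(nT))$, this is at most $u\norm{y}/2$.

Taking $\lambda=\lambda_i$ gives an $i$-dimensional subspace of $\range Q$ on which the Rayleigh quotient is at least $\lambda_i-u-u^2/2$. This proves the first claim. Taking $\lambda=\lambda_{k+1}+u$ gives $\norm{(I-QQ^T)\Pi}\le u/2$, where $\Pi$ is the spectral projector for the eigenvalues that are at least $\lambda$. Since $A_s+I\preceq(\lambda+1)I+2\Pi$, we get $\lambda_1(M)\le\lambda+u^2/2$. Finally, $0\preceq A_s+I\preceq2I$ implies $\norm{M}\le1$. \qed

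\subsection{Proof of Proposition~\ref{prop:vectors}}\label{app:vectors}

For the first part, apply Lemma~\ref{lem:deflate} with $k=m$ and output the Ritz vectors. Do this at time $0$, and whenever some $\widetilde\lambda_i$ exceeds by more than $3\varepsilon$ its value at the previous such time $s$. The eigenvalues never decrease, and between two computations one of the leading $m$ grows by at least $\varepsilon$. Hence there are at most $1+2m/\varepsilon$ computations. Between them, $\lambda_i(A_t)\le\lambda_i(A_s)+5\varepsilon$ and $\widetilde p_i^TA_t\widetilde p_i\ge\widetilde p_i^TA_s\widetilde p_i\ge\lambda_i(A_s)-\varepsilon$.

For the second part, we may take $T$ even. Let $X$ be a Haar matrix of order $d=1000T$, and let
\[
A=\frac14\begin{pmatrix}0&X^T\\X&0\end{pmatrix},
\]
padded with zeros. In each of $T/2$ rounds, draw a uniform unit vector $y\in\R^d$, add $\frac38vv^T$ with $v=(y,0)$, and then subtract it. Between the two updates, the top eigenvalue is $1/2$, its eigenvector is $(2y,Xy)/\sqrt5$, and all other eigenvalues are at most $1/4$. A correct output makes an angle of sine at most $1/5$ with this eigenvector. Its second block $w$ therefore satisfies $|w^TXy|\ge1/4$.

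Suppose that at most $T/10$ products are made. In a uniformly chosen round, a product is made between the addition and the output with probability at most $1/5$. Set $w=0$ when this happens. When $y$ arrives, $X$ is known on a subspace of dimension at most $T$ that is independent of $y$, and is uniformly distributed subject to these values. Hence
\[
\E|w^TXy|^2\le\frac{2T}d+\frac2{d-T}\le\frac1{200}.
\]
By Markov's inequality, the output is correct with probability at most $1/5+16/200<2/3$. \qed

\end{document}
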